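# Non-Iterative Recovery from Nonlinear Observations of a Random Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a structured unit vector from $m$ samples of its convolution with a Gaussian vector, when each sample passes through an unknown nonlinearity. We show that a single projection of the back-projected data recovers all $s$-sparse signals in $\mathbb R^n$ once $m$ is of order $s\log^2 s\log^2 n$, for any prescribed sampling locations. For smooth nonlinearities, the error is $\sqrt{s/m}$ up to logarithmic factors. The result includes $1$-bit measurements without random thresholds. For these, the earlier guarantee required $s\lesssim\sqrt{n/\log n}$ and random sampling locations, and larger sparsity was left open. We also treat Lipschitz generative priors, the $\ell_1/\ell_2$ restricted isometry property, and circulant binary embeddings. The proofs rest on a sub-Gaussian bound for nonlinear back-projections that allows arbitrary Gaussian dependence between the measurement vectors.

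## 1 Introduction

In compressed sensing (CS), an $s$-sparse vector $\mathbf x\in\mathbb R^n$ is reconstructed from $\mathbf A\mathbf x$, where $\mathbf A=[\mathbf a_1,\ldots,\mathbf a_m]^T$ has far fewer rows than columns. The theory is simplest for i.i.d. Gaussian entries, but many devices can only filter a signal and sample the output. This leads to the *partial Gaussian circulant matrix*
$$
(\mathbf A\mathbf x)_i=\sum_{j\in\mathbb Z_n}\xi_{i-j}x_j,\qquad i\in\Omega, \tag{1}
$$
where $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and $\Omega\subseteq\mathbb Z_n$ has $m$ elements. Krahmer, Mendelson and Rauhut [12] proved that, for every $\Omega$, this matrix has the restricted isometry property (RIP) with high probability when $m\gtrsim s\log^2s\log^2n$.

We ask whether the same number of samples suffices when they are quantized or otherwise distorted. We first review what is known for independent rows, and then for convolutions.

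### 1.1 Nonlinear Measurement Models

The single index model (SIM) takes the form
$$
y_i=f_i(\langle\mathbf a_i,\mathbf x\rangle),\qquad \|\mathbf x\|_2=1, \tag{2}
$$
where the $f_i$ are i.i.d. copies of an unknown random function $f$. The choice $f=\operatorname{sign}$ gives $1$-bit CS [3]. For independent Gaussian rows, $\mathbf x$ can be estimated by the generalized Lasso [18], or by projecting $\frac1m\mathbf A^T\mathbf y$ onto the signal set [19]. Guarantees that hold for all signals with one draw of the matrix appear in [11, 4, 1].

Liu and Liu [14] showed that one projection attains a near-optimal rate under the generative priors of [2]. Their proof splits the back-projection with $\mathbf P=\mathbf x\mathbf x^T$. The part in the range of $\mathbf P$ is one-dimensional and needs only a crude estimate. The remaining part is Gaussian conditionally on the observations. This split is our starting point.

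### 1.2 Nonlinear Observations of Random Convolutions

For (1), the component of one row orthogonal to $\mathbf x$ influences the other observations. The conditional Gaussianity used in [14] is therefore lost.

The closest earlier work is that of Dirksen, Jung and Rauhut [6]. They proved an $\ell_1/\ell_2$ RIP for (1), and deduced uniform $1$-bit recovery to small error $\delta$ from about $\delta^{-4}s\log(n/(s\delta))$ samples. Their result needs $\Omega$ to be random and $s$ to be at most of order $\sqrt{n/\log n}$. The same threshold appears in the related small-ball analysis [16].

Dirksen and Mendelson [7] reached larger sparsity by changing the measurement model: independent random thresholds are added before quantization, and $\Omega$ is again random. A non-uniform $1$-bit result for generative priors, with random column signs, is given in [15]. Uniform Gaussian behavior is also known for other fast transforms, namely stacked randomized Hadamard matrices [5] and double circulant matrices [8].

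To our knowledge, the problem has remained open for the plain measurements $\operatorname{sign}(\mathbf A\mathbf x)$ with $s\gg\sqrt n$, and more generally for an unknown nonlinearity.

### 1.3 Contributions

- We give a uniform guarantee for the one-projection estimator for every jointly Gaussian matrix whose rows are marginally standard. Dependence between the rows enters through a single norm.
- We settle the above problem. For every $s$ and every $\Omega$, order $s\log^2(2s)\log^2n$ samples suffice at any fixed accuracy. For smooth nonlinearities, the dependence on the accuracy is also optimal up to logarithmic factors.
- In the random sampling model of [6], we improve $\delta^{-4}$ to $\delta^{-2}$ for sparsity up to $\delta^6n$, ignoring logarithmic factors.
- With random column signs, we obtain corresponding results for generative priors and for binary embeddings of arbitrary finite sets.

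## 2 Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The unit sphere is $\mathcal S^{n-1}$, the ball of radius $r$ is $B_2^n(r)$, and $B_2^n=B_2^n(1)$. The covering number $N(\mathcal T,\|\cdot\|,u)$ allows arbitrary centers; requiring centers in $\mathcal T$ at most doubles the radius.

The matrix $\mathbf F$ is the discrete Fourier matrix with entries of modulus one. Throughout, $g\sim\mathcal N(0,1)$, $\operatorname{sign}(0)=1$ and $n\ge3$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We abbreviate
$$
\mathcal L(s)=\log^2(2s)\log^2n.
$$

### 2.2 Setup

We assume that the entries of $\mathbf A$ are jointly Gaussian and that each row has law $\mathcal N(\mathbf 0,\mathbf I_n)$. Equivalently,
$$
\mathbf a_i=\mathbf U_i\boldsymbol\xi,\qquad \mathbf U_i\mathbf U_i^T=\mathbf I_n,\qquad \boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_N), \tag{3}
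$$
for fixed matrices $\mathbf U_i$. Define the norm
$$
\|\mathbf v\|_*=\|\operatorname{Cov}(\mathbf A\mathbf v)\|^{1/2}.
$$
For independent rows, it equals $\|\mathbf v\|_2$. The matrix (1) satisfies (3) because each row is a permutation of $\boldsymbol\xi$. Since convolution with $\mathbf v$ has spectral norm $\|\mathbf F\mathbf v\|_\infty$, in that case
$$
\|\mathbf v\|_*\le\|\mathbf F\mathbf v\|_\infty\le\|\mathbf v\|_1. \tag{4}
$$
For a set $\mathcal T\subseteq B_2^n$ containing $\mathbf 0$ and for $t\ge1$, put
$$
\varepsilon(\mathcal T,t)=\frac1{\sqrt m}\left(\int_0^\infty\sqrt{\log N(\mathcal T,\|\cdot\|_*,u)}\,du+\sqrt t\,\sup_{\mathbf v\in\mathcal T}\|\mathbf v\|_*\right). \tag{5}
$$

The functions $f_i$ are independent of $\mathbf A$ and take values in $[-1,1]$. Let $\bar f(z)=\mathbb E f(z)$, and suppose that $\mu=\mathbb E[\bar f(g)g]>0$. For some $M\ge1$, we assume one of the following.

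- **(S)** $\bar f$ is $C^2$ with $|\bar f'|,|\bar f''|\le M$. In this case set $\alpha=1$.
- **(BV)** $\bar f$ has total variation at most $M$. In this case set $\alpha=1/3$.

Every monotone quantizer with values in $[-1,1]$ satisfies (BV) with $M=2$. The model $\operatorname{sign}(z+e)$ with $e\sim\mathcal N(0,\sigma^2)$ satisfies (S) with $M=\max\{1,\sigma^{-2}\}$. Unbounded observations can first be passed through $\tanh$, which puts the noisy cubic model of [14] in class (S).

We allow adversarial corruption. The decoder receives any $\mathbf y\in[-1,1]^m$, and we set
$$
\nu=\frac1m\sum_{i=1}^m|y_i-f_i(\langle\mathbf a_i,\mathbf x\rangle)|.
$$
For a compact signal set $\mathcal K\subseteq\mathcal S^{n-1}$, the estimate is any nearest point
$$
\hat{\mathbf x}=\mathcal P_{\mathcal K}(\mathbf b),\qquad \mathbf b=\frac1m\mathbf A^T\mathbf y. \tag{6}
$$
For sparse signals and the matrix (1), this amounts to one fast convolution, hard thresholding and normalization, and takes $O(n\log n)$ time.

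Finally, for distinct unit vectors $\mathbf x,\mathbf u$, let
$$
\mathbf v(\mathbf x,\mathbf u)=\frac{\mathbf u-\langle\mathbf u,\mathbf x\rangle\mathbf x}{\|\mathbf u-\mathbf x\|_2}.
$$
This vector is orthogonal to $\mathbf x$ and lies in $B_2^n$.

## 3 Main Theorem

**Theorem 1.** *Let $\mathbf A$ satisfy (3), and let $f$ be as in Section 2.2. Fix $\rho\ge0$. Let $\mathcal T\subseteq B_2^n$ contain $\mathbf 0$, $\mathcal K$, and every $\mathbf v(\mathbf x,\mathbf u)$ with $\mathbf x,\mathbf u\in\mathcal K$ and $\|\mathbf x-\mathbf u\|_2>\rho$. Suppose that $t\ge1$ and $\varepsilon(\mathcal T,t)\le\varepsilon\le1/2$.*

*With probability at least $1-Ce^{-t}$, the matrix $\mathbf A$ has the following property. For every $\mathbf x\in\mathcal K$, with probability at least $1-e^{-t}$ over $f_1,\ldots,f_m$, every $\mathbf y\in[-1,1]^m$ gives*
$$
\|\hat{\mathbf x}-\mathbf x\|_2\le\rho+\frac C\mu\,(M\varepsilon^\alpha+\nu)\sqrt{\log(1/\varepsilon)}. \tag{7}
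$$
*If $f$ is deterministic, then (7) holds on the same event for all $\mathbf x$ and $\mathbf y$ simultaneously.*

The signal may thus be chosen after seeing the matrix. The estimator does not use $f$, $\mu$ or $M$.

### 3.1 Proof Outline of Theorem 1

We keep the split of [14], but perform it in the space of $\boldsymbol\xi$ and let its rank depend on the confidence level. For failure probability $e^{-j}$, we remove the $j$ directions that influence the observations most. These cost only a factor $\sqrt j$. The observations still depend on the remaining directions, but weakly enough that a change of variables can replace independence. This gives the following counterpart of [14, Lemma 1].

**Lemma 1.** *Let $\mathbf V,\mathbf W\in\mathbb R^{m'\times N}$, and let $\psi:\mathbb R^{m'}\to\mathbb R^{m'}$ be $C^1$. Suppose that $\|\psi\|_2\le B$ and that its Jacobian satisfies $\|\nabla\psi\|\le1$ everywhere. For $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_N)$, the random variable*
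$$
S=\langle\psi(\mathbf V\boldsymbol\xi),\mathbf W\boldsymbol\xi\rangle-\operatorname{tr}\big(\mathbf W^T\nabla\psi(\mathbf V\boldsymbol\xi)\mathbf V\big)
$$
*satisfies $\|S\|_{\psi_2}\le C\|\mathbf W\|(B+\|\mathbf V\|_F)$.*

The tail is sub-Gaussian at all levels, with no sub-exponential term involving $\|\mathbf V\|$. This matters because $\|\mathbf V\|$ can be as large as $\sqrt s$ for an $s$-sparse signal.

The trace in Lemma 1 arises naturally if one adds Gaussian noise to keep the covariance fixed. For $\phi:\mathbb R^2\to\mathbb R$ and $\mathbf X\in\mathbb R^{n\times2}$ with $\|\mathbf X\|\le1$, define
$$
H_\phi(\mathbf X)=\frac1m\sum_{i=1}^m\mathbb E_{\boldsymbol\eta}\,\phi\big(\mathbf X^T\mathbf a_i+(\mathbf I_2-\mathbf X^T\mathbf X)^{1/2}\boldsymbol\eta\big), \tag{8}
$$
where $\boldsymbol\eta\sim\mathcal N(\mathbf 0,\mathbf I_2)$. If $\mathbf X$ has orthonormal columns, this is the empirical mean of $\phi(\mathbf X^T\mathbf a_i)$. At $\mathbf X=\mathbf 0$, it is the Gaussian mean. Its directional derivatives have exactly the form in Lemma 1, and chaining gives a nonlinear analogue of the chaos bound in [12].

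**Lemma 2.** *Let $\mathbf A$ satisfy (3), let $\mathbf 0\in\mathcal T\subseteq B_2^n$, and let $t\ge1$. Let $\phi$ be $C^2$ with $\|\nabla\phi\|_2,\|\nabla^2\phi\|\le\Lambda$. With probability at least $1-2e^{-t}$,*
$$
|H_\phi(\mathbf X)-\mathbb E\phi(\boldsymbol\eta)|\le C\Lambda\,\varepsilon(\mathcal T,t)
$$
*for all $\mathbf X$ with both columns in $\mathcal T$ and $\|\mathbf X\|\le1$.*

To prove Theorem 1, we apply Lemma 2 to smoothed and truncated versions of $\bar f(z)z$ and $\bar f(z)w$. This shows that $\langle\mathbf b,\mathbf x\rangle$ is close to $\mu$ and that $\langle\mathbf b,\mathbf v(\mathbf x,\hat{\mathbf x})\rangle$ is small. The definition of the projection then yields (7). Full proofs are in Appendix B.

### 3.2 Consequences for Random Convolutions

**Corollary 1 (Sparse signals).** *Let $\mathbf A$ be given by (1) with any fixed $\Omega$, and let $\mathcal K$ be the set of $s$-sparse unit vectors. The conclusion of Theorem 1 holds with*
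$$
\rho=0,\qquad t=\log^2n,\qquad \varepsilon=C\sqrt{s\mathcal L(s)/m},
$$
*provided that $\varepsilon\le1/2$.*

Under (S), this is the rate $\sqrt{s/m}$ up to logarithmic factors, which cannot be improved in general. Indeed, for logistic observations, the Kullback–Leibler divergence between the data generated by $\mathbf x$ and by $\mathbf x'$ is at most $Cm\|\mathbf x-\mathbf x'\|_2^2$, whatever the dependence between rows. The usual Fano lower bound therefore applies unchanged.

The next result answers the question left by [6].

**Corollary 2 ($1$-bit measurements).** *Let $\mathbf A$ and $\mathcal K$ be as in Corollary 1, and let $0<\delta\le1$.*

*(a) If $m\ge C\delta^{-3}s\mathcal L(s)$, then with probability at least $1-Cn^{-\log n}$, every $2s$-sparse $\mathbf u$ satisfies*
$$
\Big|\frac1m\|\mathbf A\mathbf u\|_1-\sqrt{2/\pi}\,\|\mathbf u\|_2\Big|\le\delta\|\mathbf u\|_2.
$$

*(b) If $m\ge C\delta^{-6}s\mathcal L(s)$, then with the same probability, the estimate computed from $\mathbf y=\operatorname{sign}(\mathbf A\mathbf x)$ satisfies $\|\hat{\mathbf x}-\mathbf x\|_2\le\delta$ for all $\mathbf x\in\mathcal K$.*

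*(c) Suppose instead that $\Omega$ contains each index independently with probability $m/n$. If*
$$
n\ge C\delta^{-6}s\mathcal L(s)\quad\text{and}\quad m\ge Cs\big(\delta^{-2}\log n+\mathcal L(s)\big),
$$
*then the recovery guarantee in (b) holds with probability at least $0.99-Cn^{-\log n}$.*

A general signal set may be concentrated on a few frequencies. As in the linear theory [13], we handle this by replacing $\mathbf A$ with $\mathbf A\mathbf D$, where $\mathbf D$ is diagonal with independent uniform signs.

**Corollary 3 (Generative priors).** *Let $\mathcal K$ be the range of an $L$-Lipschitz map $G:B_2^k(r)\to\mathcal S^{n-1}$, and put $h=k\log(n(2+Lr))$. Use the measurement matrix $\mathbf A\mathbf D$, with $\mathbf A$ as in (1). With probability at least $1-e^{-h}$ over $\mathbf D$, the conclusion of Theorem 1 holds with*
$$
\rho=1/n,\qquad t=\log^2n,\qquad \varepsilon=C\sqrt{h\mathcal L(h)/m},
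$$
*provided that $\varepsilon\le1/2$.*

As in [14], this statement concerns the exact projection onto the range of $G$.

Finally, Lemma 2 applies to the circulant binary embedding studied in [24, 17, 9]. No flatness assumption on the points and no Hadamard preconditioning are needed.

**Corollary 4 (Binary embeddings).** *Let $\mathcal K\subseteq\mathcal S^{n-1}$ be finite, let $h=\log(n|\mathcal K|)$, and let $0<\delta\le1$. If $m\ge C\delta^{-6}h\mathcal L(h)$, then with probability at least $1-C/n$, all $\mathbf x,\mathbf u\in\mathcal K$ satisfy*
$$
\left|\frac1m d_H\big(\operatorname{sign}(\mathbf A\mathbf D\mathbf x),\operatorname{sign}(\mathbf A\mathbf D\mathbf u)\big)-\frac{\arccos\langle\mathbf x,\mathbf u\rangle}{\pi}\right|\le\delta,
$$
*where $d_H$ is the Hamming distance.*

## 4 Conclusion and Future Work

At fixed accuracy, an unknown nonlinearity does not raise the number of samples of a Gaussian convolution beyond the linear RIP bound of [12]. This holds for all sparsity levels and all sampling sets, and one projection suffices.

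We have not determined the best dependence on $\delta$ for discontinuous nonlinearities with a prescribed $\Omega$, and we do not expect the exponent $6$ to be optimal. Within its range of validity, the bound in [6] has fewer logarithmic factors, and it can be smaller than ours when $\delta$ is very small. It would also be useful to extend Lemma 2 to functions that are only Lipschitz.

# Supplementary Material

## A Overview

Appendix B proves Lemmas 1 and 2 and Theorem 1. Appendix C proves the corollaries. We fix a smooth even probability density $\kappa$ supported on $[-1,1]$, and write $\kappa_\beta(z)=\beta^{-1}\kappa(z/\beta)$.

## B Proof of Theorem 1 (Recovery with Dependent Rows)

### B.1 Auxiliary Results for Proving Theorem 1

We use the tail form of Dudley's inequality.

**Lemma 3** ([23, Theorem 8.1.6]). *Let $(Y_a)$ be a separable process on a metric space $(\mathcal X,d)$ with $\|Y_a-Y_b\|_{\psi_2}\le d(a,b)$. With probability at least $1-2e^{-t}$,*
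$$
\sup_{a,b}|Y_a-Y_b|\le C\left(\int_0^\infty\sqrt{\log N(\mathcal X,d,u)}\,du+\sqrt t\,\operatorname{diam}\mathcal X\right).
$$

The change of variables in the next proof is the finite-dimensional case of Ramer's formula, a classical tool for Gaussian divergences [20, 22].

**Proof of Lemma 1.** By scaling, assume $\|\mathbf W\|=1$. Put $B_0=B+\|\mathbf V\|_F$, which we may assume is positive, and fix an integer $j\ge1$. Let $\mathbf P$ project onto the leading $\min\{j,N\}$ right singular vectors of $\mathbf V$, and let $\mathbf Q=\mathbf I_N-\mathbf P$. Then
$$
\|\mathbf V\mathbf Q\|\le\|\mathbf V\|_F/\sqrt j.
$$
Since $S$ is linear in $\mathbf W$, we have $S=S_P+S_Q$, where the two terms are obtained by replacing $\mathbf W$ with $\mathbf W\mathbf P$ and $\mathbf W\mathbf Q$.

For the first term, the Cauchy–Schwarz inequality gives
$$
|S_P|\le B\|\mathbf P\boldsymbol\xi\|_2+\|\mathbf W\mathbf P\|_F\|\mathbf V\|_F\le B\|\mathbf P\boldsymbol\xi\|_2+\sqrt j\,\|\mathbf V\|_F.
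$$
By Gaussian concentration, $\|\mathbf P\boldsymbol\xi\|_2\le3\sqrt j$ with probability at least $1-e^{-2j}$. On this event, $|S_P|\le3B_0\sqrt j$.

For the second term, condition on $\mathbf P\boldsymbol\xi$. The vector $\boldsymbol\zeta=\mathbf Q\boldsymbol\xi$ is standard Gaussian on the range of $\mathbf Q$. On that space, consider the vector field
$$
\mathbf q(\boldsymbol\zeta)=\mathbf Q\mathbf W^T\psi(\mathbf V\mathbf P\boldsymbol\xi+\mathbf V\boldsymbol\zeta),
$$
whose Jacobian is $\mathbf J=\mathbf Q\mathbf W^T(\nabla\psi)\mathbf V\mathbf Q$. We have $S_Q=\langle\mathbf q,\boldsymbol\zeta\rangle-\operatorname{tr}\mathbf J$, and everywhere
$$
\|\mathbf q\|_2\le B,\qquad \|\mathbf J\|_F\le\|\mathbf V\|_F,\qquad \|\mathbf J\|\le B_0/\sqrt j.
$$
Take $\lambda=\pm\sqrt j/(2B_0)$. Then $\|\lambda\mathbf J\|\le1/2$, so $\boldsymbol\zeta\mapsto\boldsymbol\zeta-\lambda\mathbf q(\boldsymbol\zeta)$ is a diffeomorphism with positive Jacobian determinant. Changing variables in the integral of the Gaussian density gives
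$$
\mathbb E_{\boldsymbol\zeta}\Big[\exp\big(\lambda\langle\mathbf q,\boldsymbol\zeta\rangle-\tfrac12\lambda^2\|\mathbf q\|_2^2\big)\det(\mathbf I-\lambda\mathbf J)\Big]=1. \tag{9}
$$
For $l\ge2$, we have $|\operatorname{tr}\mathbf J^l|\le\|\mathbf J\|_F^2\|\mathbf J\|^{l-2}$. Hence
$$
\log\det(\mathbf I-\lambda\mathbf J)=-\sum_{l\ge1}\frac{\lambda^l}{l}\operatorname{tr}\mathbf J^l\ge-\lambda\operatorname{tr}\mathbf J-\lambda^2\|\mathbf J\|_F^2.
$$
Substituting in (9) yields $\mathbb E_{\boldsymbol\zeta}e^{\lambda S_Q}\le e^{\lambda^2B_0^2}=e^{j/4}$. Markov's inequality, applied with both signs of $\lambda$, gives
$$
\mathbb P\big(|S_Q|>3B_0\sqrt j\big)\le2e^{-3j/2+j/4}\le2e^{-j}.
$$
Thus $\mathbb P(|S|>6B_0\sqrt j)\le3e^{-j}$ for every integer $j\ge1$. This implies $\|S\|_{\psi_2}\le CB_0$. ∎

**Proof of Lemma 2.** Assume $\Lambda=1$. For a positive semidefinite $2\times2$ matrix $\boldsymbol\Sigma$, let
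$$
\phi_{\boldsymbol\Sigma}(\mathbf z)=\mathbb E\phi(\mathbf z+\boldsymbol\Sigma^{1/2}\boldsymbol\eta).
$$
The gradient and Hessian of this function have norm at most one. Gaussian interpolation gives
$$
\phi_{\boldsymbol\Sigma'}-\phi_{\boldsymbol\Sigma}=\frac12\int_0^1\operatorname{tr}\big((\boldsymbol\Sigma'-\boldsymbol\Sigma)\nabla^2\phi_{\boldsymbol\Sigma+u(\boldsymbol\Sigma'-\boldsymbol\Sigma)}\big)\,du.
$$
So the derivative in $\boldsymbol\Sigma$ is $\frac12\nabla^2\phi_{\boldsymbol\Sigma}$, also at singular matrices.

Let $\mathbf X$ and $\mathbf X+\mathbf Y$ have spectral norm at most one. For $\theta\in[0,1]$, set $\mathbf X_\theta=\mathbf X+\theta\mathbf Y$ and $\boldsymbol\Sigma=\mathbf I_2-\mathbf X_\theta^T\mathbf X_\theta$. This matrix is positive semidefinite by convexity of the norm. Differentiating (8),
$$
m\frac{d}{d\theta}H_\phi(\mathbf X_\theta)=\sum_{i=1}^m\Big[\big\langle\nabla\phi_{\boldsymbol\Sigma}(\mathbf X_\theta^T\mathbf a_i),\mathbf Y^T\mathbf a_i\big\rangle-\operatorname{tr}\big(\nabla^2\phi_{\boldsymbol\Sigma}(\mathbf X_\theta^T\mathbf a_i)\mathbf X_\theta^T\mathbf Y\big)\Big]. \tag{10}
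$$
Let $\mathbf V$ stack the blocks $\mathbf X_\theta^T\mathbf U_i$, and let $\mathbf W$ stack the blocks $\mathbf Y^T\mathbf U_i$. Let $\psi$ apply $\nabla\phi_{\boldsymbol\Sigma}$ to each block of two coordinates. Since $\mathbf U_i\mathbf U_i^T=\mathbf I_n$, the right side of (10) is the variable $S$ of Lemma 1.

Write $\|\mathbf Y\|_*$ for the larger of the $*$-norms of the two columns of $\mathbf Y$. Then
$$
\|\psi\|_2\le\sqrt m,\qquad \|\nabla\psi\|\le1,\qquad \|\mathbf V\|_F\le\sqrt{2m},\qquad \|\mathbf W\|\le\sqrt2\,\|\mathbf Y\|_*.
$$
Applying Lemma 1 and integrating over $\theta$, we obtain
$$
\|H_\phi(\mathbf X+\mathbf Y)-H_\phi(\mathbf X)\|_{\psi_2}\le C\|\mathbf Y\|_*/\sqrt m.
$$
The index set in the lemma contains $\mathbf 0$, and its covering numbers are at most $N(\mathcal T,\|\cdot\|_*,u)^2$. Since $H_\phi$ is continuous and $H_\phi(\mathbf 0)=\mathbb E\phi(\boldsymbol\eta)$, Lemma 3 completes the proof. ∎

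The next lemma handles the internal randomness of the nonlinearity.

**Lemma 4.** *Let $t\ge1$ and $\varepsilon\ge\varepsilon(\mathcal T,t)$. With probability at least $1-e^{-t}$, the matrix $\mathbf A$ has the following property. For any independent centered variables $e_i\in[-2,2]$, whose laws may depend on $\mathbf A$,*
$$
\mathbb P_{\mathbf e}\Big(\sup_{\mathbf v\in\mathcal T}\tfrac1m|\langle\mathbf e,\mathbf A\mathbf v\rangle|>C\varepsilon\Big)\le e^{-t}.
$$

**Proof.** Denote the supremum by $R(\mathbf e)$. For fixed $\boldsymbol\sigma\in\{\pm1\}^m$, the process $\frac1m\langle2\boldsymbol\sigma,\mathbf A\mathbf v\rangle$ is Gaussian. Its increments have standard deviation at most $2\|\mathbf v-\mathbf v'\|_*/\sqrt m$. By Lemma 3, there is an absolute constant $C_0$ with
$$
\mathbb P_{\mathbf A}\big(R(2\boldsymbol\sigma)>C_0u\varepsilon\big)\le2e^{-u^2t}\qquad(u\ge1).
$$
Let $\Psi(\mathbf e)=(R(\mathbf e)/(C_0\varepsilon)-2)_+$. Integrating the tail gives $\mathbb E_{\mathbf A}\Psi(2\boldsymbol\sigma)\le e^{-2t}$. Now take $\boldsymbol\sigma$ uniform. By Markov's inequality, $\mathbb E_{\boldsymbol\sigma}\Psi(2\boldsymbol\sigma)\le e^{-t}$ with probability at least $1-e^{-t}$ over $\mathbf A$.

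Fix such an $\mathbf A$. The function $\Psi$ is convex, so replacing the $e_i$ one at a time by $2\sigma_i$ cannot decrease its expectation. Therefore
$$
\mathbb P_{\mathbf e}\big(R(\mathbf e)>3C_0\varepsilon\big)\le\mathbb E_{\mathbf e}\Psi(\mathbf e)\le e^{-t}. \qquad ∎
$$

We also record the deterministic property of the projection.

**Lemma 5.** *Let $\mathbf x\in\mathcal K$, $\hat{\mathbf x}=\mathcal P_{\mathcal K}(\mathbf b)\ne\mathbf x$ and $E\ge0$. If $\langle\mathbf b,\mathbf x\rangle\ge\mu-E$ and $\langle\mathbf b,\mathbf v(\mathbf x,\hat{\mathbf x})\rangle\le E$, then $\|\hat{\mathbf x}-\mathbf x\|_2\le4E/\mu$.*

**Proof.** Let $\ell=\|\hat{\mathbf x}-\mathbf x\|_2\le2$. Both vectors have unit norm, so
$$
\hat{\mathbf x}-\mathbf x=\ell\,\mathbf v(\mathbf x,\hat{\mathbf x})-\tfrac12\ell^2\mathbf x\quad\text{and}\quad\langle\mathbf b,\hat{\mathbf x}-\mathbf x\rangle\ge0.
$$
It follows that $\frac\ell2(\mu-E)\le E$, and hence $\ell\mu/2\le2E$. ∎

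### B.2 Proof of Theorem 1

**Truncation.** Let $\tau=1+\sqrt{2\log(1/\varepsilon)}$. Let $\chi$ be the convolution of $\kappa$ with the function that clips its argument to $[-\tau-1,\tau+1]$. Let $\omega=(|\cdot|-\tau)_+*\kappa$.

The function $\chi$ is odd, equals the identity on $[-\tau,\tau]$, and satisfies $0\le\chi'\le1$ and $|\chi|\le2\tau$. The first two derivatives of $\chi$ and $\omega$ are bounded by $C$. By Jensen's inequality and the Gaussian tail bound,
$$
|w-\chi(w)|\le(|w|-\tau)_+\le\omega(w),\qquad \mathbb E\omega(g)\le\mathbb E(|g|-\tau+1)_+\le\varepsilon. \tag{11}
$$

**Smoothing.** We construct $C^2$ functions $p$ and $d$ whose first two derivatives are bounded by $CM\varepsilon^{\alpha-1}$, and such that
$$
|p|\le1,\qquad|\bar f-p|\le d,\qquad\mathbb E d(g)\le CM\varepsilon^\alpha. \tag{12}
$$
Under (S), take $p=\bar f$ and $d=0$.

Under (BV), let $\beta=\varepsilon^{1/3}$ and let $V(z)\in[0,M]$ be the variation of $\bar f$ on $(-\infty,z]$. Take
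$$
p=\bar f*\kappa_\beta,\qquad d=\big(V(\cdot+2\beta)-V(\cdot-2\beta)\big)*\kappa_\beta.
$$
Then $|\bar f(z)-p(z)|\le V(z+\beta)-V(z-\beta)\le d(z)$, and $\int d\le4\beta M$. The first two derivatives of $p$ and $d$ are bounded by $CM\beta^{-2}$, as required.

**The good event.** Apply Lemma 2 to the following five functions of $(z,w)$:
$$
p(z)\chi(z),\qquad p(z)\chi(w),\qquad d(z),\qquad\omega(z),\qquad\omega(w).
$$
The resulting deviations are at most $C\tau M\varepsilon^\alpha$ for the first two, $CM\varepsilon^\alpha$ for the third, and $C\varepsilon$ for the last two. Fix a matrix $\mathbf A$ for which these bounds and Lemma 4 hold. This event has probability at least $1-11e^{-t}$ and does not depend on $\mathbf x$.

Given $\mathbf x\in\mathcal K$, put $e_i=f_i(\langle\mathbf a_i,\mathbf x\rangle)-\bar f(\langle\mathbf a_i,\mathbf x\rangle)$. By Lemma 4, with probability at least $1-e^{-t}$ over the $f_i$,
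$$
\sup_{\mathbf v\in\mathcal T}\tfrac1m|\langle\mathbf e,\mathbf A\mathbf v\rangle|\le C\varepsilon. \tag{13}
$$
If $f$ is deterministic, then $\mathbf e=\mathbf 0$ and (13) always holds.

**The error bound.** We may assume $\|\hat{\mathbf x}-\mathbf x\|_2>\rho$. Then $\mathbf v=\mathbf v(\mathbf x,\hat{\mathbf x})$ lies in $\mathcal T$, and $\mathbf X=[\mathbf x,\mathbf v]$ satisfies $\mathbf X^T\mathbf X=\operatorname{diag}(1,\|\mathbf v\|_2^2)$.

Let $\mathsf E$ denote the average over a uniform index $i$ and an independent $\eta\sim\mathcal N(0,1)$. Set
$$
Z=\langle\mathbf a_i,\mathbf x\rangle,\qquad W=\langle\mathbf a_i,\mathbf v\rangle+\sqrt{1-\|\mathbf v\|_2^2}\;\eta.
$$
Then $H_\phi(\mathbf X)=\mathsf E\phi(Z,W)$, $\langle\mathbf b,\mathbf x\rangle=\mathsf E[y_iZ]$ and $\langle\mathbf b,\mathbf v\rangle=\mathsf E[y_iW]$.

We have $y_i-e_i=\bar f(Z)+(y_i-f_i(Z))\in[-3,3]$. For $Y\in\{Z,W\}$, (11) and (12) therefore give
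$$
\big|\mathsf E[(y_i-e_i)Y]-\mathsf E[p(Z)\chi(Y)]\big|\le3\,\mathsf E\omega(Y)+2\tau\big(\mathsf E d(Z)+\nu\big)\le C\tau(M\varepsilon^\alpha+\nu).
$$
The Gaussian mean of $p(z)\chi(w)$ is zero because $\chi$ is odd. The Gaussian mean of $p(z)\chi(z)$ differs from $\mu$ by at most $\mathbb E\omega(g)+2\tau\mathbb E d(g)$. Combining these facts with the deviation bounds and (13), we obtain
$$
|\langle\mathbf b,\mathbf x\rangle-\mu|+|\langle\mathbf b,\mathbf v\rangle|\le C\tau(M\varepsilon^\alpha+\nu).
$$
Since $\tau\le C\sqrt{\log(1/\varepsilon)}$, Lemma 5 gives (7). ∎

## C Proofs of the Corollaries (Random Convolutions)

### C.1 Covering Estimates

The first estimate is Maurey's empirical method, as used in [21, 12].

**Lemma 6.** *Let $\mathcal B$ be the $\ell_1$ ball of radius $R$ in $\mathbb R^n$. For all $u>0$,*
$$
\log N(\mathcal B,\|\mathbf F\cdot\|_\infty,u)\le CR^2u^{-2}\log^2n.
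$$

**Proof.** For $u\ge R$, one ball suffices. Otherwise, write $\mathbf v\in\mathcal B$ as the mean of a random vector that is either $\mathbf 0$ or $\pm R$ times a coordinate vector. Average $J$ independent copies. By Hoeffding's inequality and a union bound over frequencies, some realization is within $CR\sqrt{(\log n)/J}$ of $\mathbf v$. There are at most $(2n+1)^J$ possible averages. Take $J=\lceil C^2R^2u^{-2}\log n\rceil$. ∎

The second estimate shows that, after random sign changes, any set of small Euclidean entropy can be covered like a set of sparse vectors.

**Lemma 7.** *Let $\mathbf 0\in\mathcal T\subseteq B_2^n$ and $h\ge\log n$. Suppose that*
$$
\log N(\mathcal T,\|\cdot\|_2,u/\sqrt n)\le h\log(e/u)\qquad(0<u\le1).
$$
*For fixed $\mathbf D$, the matrix $\mathbf A\mathbf D$, with $\mathbf A$ as in (1), satisfies (3). With probability at least $1-e^{-h}$ over $\mathbf D$, it has $\varepsilon(\mathcal T,\log^2n)\le C\sqrt{h\mathcal L(h)/m}$.*

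**Proof.** Each row of $\mathbf A\mathbf D$ is a signed permutation of $\boldsymbol\xi$, which gives (3). By (4),
$$
\|\mathbf v\|_*\le\|\mathbf F\mathbf D\mathbf v\|_\infty\le\sqrt n\,\|\mathbf v\|_2.
$$
Choose a Euclidean $n^{-1/2}$-cover of $\mathcal T$ with at most $e^h$ centers. After projecting them, we may assume that the centers lie in $B_2^n$.

Fix a center $\mathbf v$. By Hoeffding's inequality, the set $\mathcal G$ of sign matrices $\mathbf D'$ with $\|\mathbf F\mathbf D'\mathbf v\|_\infty\le C_1\sqrt{\log n}$ has probability at least $1/2$, for an absolute constant $C_1$. Let
$$
q(\mathbf D)=\min_{\mathbf D'\in\mathcal G}\|(\mathbf D-\mathbf D')\mathbf v\|_1.
$$
Flipping the $j$-th sign changes $q$ by at most $2|v_j|$. By the bounded differences inequality, each tail of $q-\mathbb Eq$ at level $u$ is at most $e^{-u^2/2}$. Since $\mathbb P(q=0)\ge1/2$, we have $\mathbb Eq\le2$. Hence $\mathbb P(q>4\sqrt h)\le e^{-2h}$.

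Take a union bound over the centers, and put $u_0=1+C_1\sqrt{\log n}$. With probability at least $1-e^{-h}$, every point of $\mathbf D\mathcal T$ is within $u_0$ of the $\ell_1$ ball of radius $4\sqrt h$, in the norm $\|\mathbf F\cdot\|_\infty$. On this event, $\sup_{\mathcal T}\|\mathbf v\|_*\le C\sqrt h$. Moreover, by the hypothesis and Lemma 6,
$$
\log N(\mathcal T,\|\cdot\|_*,u)\le
\begin{cases}
h\log\big(e/\min\{u,1\}\big),&u\le2u_0,\\
Chu^{-2}\log^2n,&u>2u_0.
\end{cases}
$$
The integral in (5) ends at $C\sqrt h$, so it is at most $C\sqrt h\log(2h)\log n$. ∎

### C.2 Proof of Corollary 1

Let $\mathcal T$ be the set of $2s$-sparse vectors in $B_2^n$. It meets the requirements of Theorem 1 with $\rho=0$. By (4), $\sup_{\mathcal T}\|\mathbf v\|_*\le\sqrt{2s}$.

For $u\le1$, a volume estimate on each support gives
$$
\log N(\mathcal T,\|\cdot\|_*,u)\le2s\log\big(n(1+2\sqrt{2s}/u)\big).
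$$
For $1\le u\le\sqrt{2s}$, use Lemma 6 with $R=\sqrt{2s}$. As in [12], the integral in (5) is then at most $C\sqrt s\log(2s)\log n$. Thus $\varepsilon(\mathcal T,\log^2n)\le C\sqrt{s\mathcal L(s)/m}$. ∎

### C.3 Proof of Corollary 2

Keep $\mathcal T$ and $\varepsilon$ from Corollary 1, and let $\mu=\sqrt{2/\pi}$.

**(a)** Let $\beta=\varepsilon^{1/3}$. Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Set
$$
\phi_+=|\cdot|*\kappa_\beta,\qquad\phi_-(z)=\phi_+(z)-\beta\,\vartheta(z/\beta).
$$
Then $\phi_-\le|\cdot|\le\phi_+$ and $\mathbb E(\phi_+-\phi_-)(g)\le C\beta^2$. The first two derivatives of both functions are bounded by $C/\beta$. Apply Lemma 2 to them, with $\mathbf X=[\mathbf u,\mathbf 0]$ for unit $\mathbf u\in\mathcal T$. This gives
$$
\Big|\frac1m\|\mathbf A\mathbf u\|_1-\mu\Big|\le C(\varepsilon/\beta+\beta^2)\le C\varepsilon^{2/3}\le\delta.
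$$
Homogeneity extends the bound to all $2s$-sparse vectors.

**(b)** We follow Foucart's route from the $\ell_1/\ell_2$ RIP to $1$-bit recovery [10]. Apply (a) with accuracy $\gamma=c\delta^2\le\mu$. For $\mathbf y=\operatorname{sign}(\mathbf A\mathbf x)$ and every $2s$-sparse $\mathbf w$,
$$
\langle\mathbf b,\mathbf x\rangle=\tfrac1m\|\mathbf A\mathbf x\|_1\ge\mu-\gamma,\qquad\langle\mathbf b,\mathbf w\rangle\le\tfrac1m\|\mathbf A\mathbf w\|_1\le(\mu+\gamma)\|\mathbf w\|_2.
$$
For $\mathbf u\in\mathcal K\setminus\{\mathbf x\}$, the projection of $\mathbf b$ onto $\operatorname{span}(\mathbf x,\mathbf u)$ therefore has norm at most $\mu+\gamma$. By Pythagoras' theorem,
$$
\langle\mathbf b,\mathbf x\rangle\ge\mu-\gamma,\qquad|\langle\mathbf b,\mathbf v(\mathbf x,\mathbf u)\rangle|\le2\sqrt{\mu\gamma}. \tag{14}
$$
Lemma 5 gives $\|\hat{\mathbf x}-\mathbf x\|_2\le8\sqrt{\gamma/\mu}$, which is at most $\delta$ for small $c$.

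**(c)** Let $\mathbf a_i$, $i\in\mathbb Z_n$, be the rows of the full circulant matrix, and let $y_i=\operatorname{sign}\langle\mathbf a_i,\mathbf x\rangle$. Rescaling $\mathbf b$ by a positive number does not change (6), so we may put
$$
\mathbf b=\frac1m\sum_{i\in\Omega}y_i\mathbf a_i,\qquad\mathbf b^0=\mathbb E_\Omega\mathbf b=\frac1n\sum_{i\in\mathbb Z_n}y_i\mathbf a_i.
$$
By the assumption on $n$, the vector $\mathbf b^0$ satisfies (14) for all $\mathbf x$ and $\mathbf u$ with probability at least $1-Cn^{-\log n}$.

It remains to compare $\mathbf b$ with $\mathbf b^0$. For fixed $\boldsymbol\xi$, Sauer's lemma shows that at most $(n+1)^{2s}$ sign patterns $(y_i)$ occur as $\mathbf x$ ranges over $\mathcal K$. The supremum of a linear functional over $\mathcal T$ is at most twice its maximum over a fixed subset of size at most $(5n)^{2s}$. Symmetrization and Hoeffding's inequality thus give
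$$
\mathbb E\sup_{\mathbf x\in\mathcal K,\,\mathbf v\in\mathcal T}|\langle\mathbf b-\mathbf b^0,\mathbf v\rangle|\le\frac{C\sqrt{s\log n}}{m}\,\mathbb E\sup_{\mathbf v\in\mathcal T}\|\mathbf A\mathbf v\|_2. \tag{15}
$$
By [12, Section 3] and Dudley's bound, every bounded set $\mathcal V$ of matrices satisfies
$$
\mathbb E\sup_{\mathbf V\in\mathcal V}\|\mathbf V\boldsymbol\xi\|_2\le C\Big(\sup_{\mathbf V\in\mathcal V}\|\mathbf V\|_F+\int_0^\infty\sqrt{\log N(\mathcal V,\|\cdot\|,u)}\,du\Big).
$$
Apply this conditionally on $\Omega$ to the maps $\boldsymbol\xi\mapsto\mathbf A\mathbf v$, $\mathbf v\in\mathcal T$. By Section C.2, the last expectation in (15) is at most
$$
C\big(\mathbb E\sqrt{|\Omega|}+\sqrt{s\mathcal L(s)}\big)\le C\sqrt m.
$$
By Markov's inequality, with probability at least $0.99$ the supremum in (15) is at most $C\sqrt{(s\log n)/m}\le c\delta$. Combining this with (14) for $\mathbf b^0$ and applying Lemma 5 proves the claim. ∎

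### C.4 Proof of Corollary 3

Let $\mathcal T$ be the smallest set allowed in Theorem 1 with $\rho=1/n$. Measure distances between pairs $(\mathbf x,\mathbf u)$ by the larger of the two Euclidean distances. The numerator of $\mathbf v(\mathbf x,\mathbf u)$ is $3$-Lipschitz, its denominator is $2$-Lipschitz, and the quotient has norm at most one. Hence $\mathbf v$ is $5n$-Lipschitz on the pairs with $\|\mathbf x-\mathbf u\|_2>1/n$.

The set $\mathcal K$ has a $\beta$-net of size at most $(1+2Lr/\beta)^k$. The admissible pairs therefore have a $2\beta$-net, consisting of admissible pairs, of at most the square of this size. Taking $10n\beta=u/\sqrt n$ gives
$$
N(\mathcal T,\|\cdot\|_2,u/\sqrt n)\le3\big(1+20Lrn^{3/2}/u\big)^{2k}.
$$
Thus Lemma 7 applies with $Ch$ in place of $h$. Conditionally on $\mathbf D$, the result follows from Theorem 1. ∎

### C.5 Proof of Corollary 4

For each pair $\mathbf x,\mathbf u\in\mathcal K$, write $\mathbf u=\mathbf x\cos\theta+\mathbf v\sin\theta$, where $\theta\in[0,\pi]$ and $\mathbf v$ is a unit vector orthogonal to $\mathbf x$. Let $\mathcal T$ consist of $\mathbf 0$, $\mathcal K$ and these vectors, so that $|\mathcal T|\le3|\mathcal K|^2$. By Lemma 7, with probability at least $1-1/n$ over $\mathbf D$,
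$$
\varepsilon(\mathcal T,\log^2n)\le\varepsilon:=C\sqrt{h\mathcal L(h)/m}.
$$
Fix such a $\mathbf D$, and let $\mathbf a_i$ now denote the rows of $\mathbf A\mathbf D$.

The normalized Hamming distance is the fraction of the points $(\langle\mathbf a_i,\mathbf x\rangle,\langle\mathbf a_i,\mathbf v\rangle)$ that lie in
$$
\mathcal W_\theta=\{(z,w):\operatorname{sign}z\ne\operatorname{sign}(z\cos\theta+w\sin\theta)\}.
$$
This set has Gaussian measure $\theta/\pi$. It increases with $\theta$ outside the line $z=0$, which almost surely contains none of the points. Put $\beta=\varepsilon^{1/3}$. At an additive cost of $\beta$, it is enough to treat the angles $j\pi/J$, $0\le j\le J$, where $J=\lceil1/\beta\rceil\le n$.

For each such angle, mollify at scale $\beta$ the indicators of the $\beta$-interior and the $\beta$-enlargement of $\mathcal W_\theta$. This gives smooth functions $\phi_-\le\mathbf 1_{\mathcal W_\theta}\le\phi_+$ with values in $[0,1]$, whose gradients and Hessians are bounded by $C\beta^{-2}$. They differ only within distance $2\beta$ of two lines, so their Gaussian means differ by at most $C\beta$.

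Apply Lemma 2 to these $2(J+1)$ functions with $t=\log^2n$. With probability at least $1-C/n$, the error for every pair is at most
$$
C(\beta+\beta^{-2}\varepsilon)\le C\varepsilon^{1/3}\le\delta. \qquad ∎
$$
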